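# A Square-Root Law for Small Sparsification Budgets in Vehicular FL: Exact Delay Savings Under Markov Mobility

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mobility-aware vehicular federated learning (FL) shortens training by pruning uploads, subject to a cap ε on the average pruned fraction. We determine how much delay this can save, for synchronous rounds with a fixed computation time, in the long run and as ε → 0. On every mobility trace with finite delay per round, and for almost every model size, no choice of vehicles, bandwidth and pruning ratios saves more than O(√ε) per round. Poisson traffic with a regular speed distribution attains this order. We then consider a platoon that stays in coverage and whose rate follows a nonconstant, irreducible, finite Markov chain. Pruning shortens each of its rounds only linearly, yet the optimal saving is (1+o(1))√(2ργε). Here ρ is the dense delay per round and γ > 0 is a constant that we identify. The gain arises because finishing one round early changes where the vehicles are in all later rounds. In this model, an exact forecast of length Θ(log(1/ε)) is necessary and sufficient to come within any fixed factor of the optimum. Policies with a bounded horizon, including per-round Lyapunov optimization, save only O(ε).**

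***Index Terms*—Vehicular federated learning, sparse training, delay lower bound, lookahead, synchronization.**

## I. Introduction

In vehicular FL, a roadside server trains a model with vehicles whose uplink rates change as they drive. Tu et al. [1] proposed the MAVFL scheme, which chooses vehicles, bandwidth shares and sparsification ratios to minimize the total training delay. Their convergence bound charges for the average pruned fraction, so their optimization problem places a long-term budget on pruning. They handle this budget with a Lyapunov queue, solve one problem per round, and report convergence about 14% faster in simulation.

We ask how much delay *any* scheduler can save with a budget ε. Suppose first that the rates are attached to round indices and are at least $\mu_{\min}$. Pruning a fraction $x$ of an $M$-bit model then saves at most $Mx/\mu_{\min}$ seconds, so the saving is linear in ε.

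For moving vehicles, the rate depends on the time at which an upload takes place. A small head start can shift the next upload into a better zone and grow, or into a worse zone and shrink. We show that, under Markov mobility, it eventually either disappears or becomes one whole round. A scheduler that foresees the outcome can spend its budget only on head starts that grow.

Our contributions concern the long-run delay per round as ε → 0.

- We prove that the saving is $O(\sqrt\varepsilon)$ on every trace with finite delay per round, for almost every model size. The constant in our bound cannot be reduced, and Poisson traffic with a regular speed distribution attains the order (Theorem 1, Corollary 1, Proposition 1).
- For a platoon that stays in coverage with a nonconstant finite Markov rate, we determine the optimal saving with its leading constant (Theorem 2).
- In that model, we give a linear-time algorithm that is nearly optimal with an exact forecast of length $O(\log(1/\varepsilon))$. We also prove that this order of forecast is necessary (Theorem 3).

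In the Markov model, therefore, a per-round scheduler needs a budget of order at least $g$ to save a small fraction $g$ of the delay. The optimal scheduler needs order $g^2$.

Section II reviews earlier work, and Section III states the model. Sections IV and V prove the delay lower bounds. Section VI gives the algorithm, Section VII solves a two-zone example, and Section VIII concludes.

## II. Related Work

Long-term budgets in wireless FL are commonly handled by virtual queues [1], [2]. Vehicular schemes also tune the round duration [3] or make partial uploads usable [4]. The closest optimality result known to us is by Hegde, de Veciana and Mokhtari [5]. For a related wall-clock objective, they show that choosing the compression from the current network state is asymptotically optimal. Their states form a Markov chain indexed by rounds and are unaffected by the scheduler. Our chain runs in physical time, and rules based on the current state then obtain a vanishing share of the optimal saving.

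Spencer, Sudan and Xu [6] showed that a logarithmic lookahead changes the delay scaling of admission control in a queue. Theorem 3 has a similar form, but a different mechanism.

Several of our ideas come from dynamics and probability. Synchronization of random circle maps goes back to Antonov; see Malicet [7]. Coordinates that turn random monotone dynamics into martingales appear in [8]. Gorodetski and Kleptsyn [9] relate the growth of a rotation number to rare parameter intervals on which an orbit gains a full turn. Steering a sensitive system by tiny perturbations is the targeting idea of [10]. The split into small and large perturbations in Theorem 1 parallels continuity estimates for the density of states [11], and our constant γ has the form of a Pickands constant [12]. We prove the versions that we need.

What is new here is the solution of the budgeted control problem: its order, its exact constant under Markov mobility, and the forecast that it requires.

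## III. System Model and Problem Formulation

### A. Training Delay Model

A *trace* specifies the positions of all vehicles at all times $t\ge0$. The covered road has finitely many zones, each with a positive uplink rate.

In each round, the server selects $K_0$ vehicles. It gives each a bandwidth share and a retained ratio $\alpha_k^r\in[\alpha_{\min},1]$, where $\alpha_{\min}<1$. Equal shares are allowed. Each selected vehicle computes for $T>0$ seconds. It then uploads $\alpha_k^rM$ bits at the rate given by its share and its current zone. It must be in coverage from the start of the round to the end of its upload. Rounds do not overlap, and the server may idle.

This is the delay model of [1, Sec. IV] with three specifications. The computation time is common to all vehicles, every selected upload must arrive, and the rate is integrated over time rather than averaged over the zones passed.

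### B. Problem Formulation

The *cut* of round $r$ is
$$x_r=\frac1{K_0}\sum_k(1-\alpha_k^r).$$
A round with $x_r=0$ is *dense*. When all uploads arrive, the bound in [1, Theorem 1] depends on the ratios only through their average. We take the resulting budget as given and make no claim of our own about accuracy.

Let $t_R^*(\varepsilon)$ be the infimum of the time needed for $R$ rounds, with the whole trace known, subject to
$$\sum_{r=1}^R x_r\le\varepsilon R. \tag{1}$$
Let $R_x(t)$ be the largest number of rounds that can be completed by time $t$ with every cut at most $x$. Define
$$\rho(x)=\liminf_{t\to\infty}\frac{t}{R_x(t)},\qquad \rho=\rho(0),\qquad s=\limsup_{x\downarrow0}\frac{\rho-\rho(x)}{x}.$$
Thus ρ is the dense delay per round, and $s$ is the marginal saving from pruning every round equally. The *optimal saving* is
$$\Delta(\varepsilon)=\rho-\liminf_{R\to\infty}t_R^*(\varepsilon)/R .$$

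Throughout, $c$ and $C$ are positive constants that depend only on the model and may change from line to line. Subscripts show any further dependence.

## IV. Delay Lower Bound for Arbitrary Mobility

**Theorem 1:** On every trace with $\rho<\infty$,
$$\limsup_{\varepsilon\downarrow0}\frac{\Delta(\varepsilon)}{\sqrt\varepsilon}\le\sqrt{2\rho s}.$$
Moreover, $s<\infty$ for almost every model size $M$ at which $\rho<\infty$.

*Proof:* Suppose a schedule satisfying (1) completes $R$ rounds by time $t$. Replacing each round with $x_r>x$ by idling leaves a valid schedule. Hence
$$R\le R_x(t)+\#\{r:x_r>x\}.$$
Integrating over $x\in[0,\lambda]$ gives
$$\lambda R\le\int_0^\lambda R_x(t)\,dx+\varepsilon R .$$
We have $t\ge RT$ and $R_x(t)\le t/T$, so the reverse Fatou lemma yields
$$\liminf_R\frac{t_R^*(\varepsilon)}R\ge\frac{\lambda-\varepsilon}{\int_0^\lambda dx/\rho(x)}.$$
Assume $s<\infty$ and fix $s'>s$. For small $x$, $1/\rho(x)\le(1+s'x/\rho)/\rho$. For small $\lambda>\varepsilon$, it follows that $\Delta(\varepsilon)\le\rho\varepsilon/\lambda+s'\lambda/2$. Take $\lambda=\sqrt{2\rho\varepsilon/s'}$, let $\varepsilon\downarrow0$, and then let $s'\downarrow s$.

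A round with cut at most $x$ has every ratio at least $1-K_0x$. Writing the model size explicitly, we obtain
$$\rho(x;M)\ge\rho\big(0;(1-K_0x)M\big).$$
The function $\rho(0;\cdot)$ is nondecreasing, so it has a finite derivative almost everywhere on the set where it is finite. At such points $s<\infty$. □

**Corollary 1:** Let vehicles enter as a Poisson process, with i.i.d. constant speeds $v$. Suppose that $v$ has a continuous positive density on $(0,\infty)$ and that $\mathbb E[1/v]<\infty$. For almost every $M$, almost surely $\Delta(\varepsilon)=\Theta(\sqrt\varepsilon)$.

*Proof:* See Appendix B. □

*Remark 1:* The gain in Corollary 1 comes from rescuing uploads that narrowly miss the end of coverage. The next section shows that the square root persists when no vehicle ever leaves.

## V. Exact Delay Analysis Under Markov Mobility

### A. Main Results

**Assumption 1:** The vehicles form a platoon that stays in coverage. Under equal shares, each selected vehicle has rate $\mu(X_t)$. The process $X$ is an irreducible continuous-time Markov chain on a finite set, with generator $Q$ and stationary law π. The rates $\mu_i$ are positive and not all equal.

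With $t_0=0$, round $r$ then ends at the time $t_r$ given by
$$\int_{t_{r-1}+T}^{t_r}\mu(X_t)\,dt=(1-x_r)M. \tag{2}$$
No bandwidth allocation delivers the same total data sooner. Equal ratios and shares attain (2), and idling cannot help. Every round lasts between $T$ and $\rho_{\max}=T+M/\min_i\mu_i$.

Along the dense schedule, the sensitivity $-\partial t_n/\partial x_r$ is
$$J_{r,n}=\frac{M}{\mu(X_{t_r})}\prod_{j=r+1}^n\frac{\mu(X_{t_{j-1}+T})}{\mu(X_{t_j})}.$$
Put $D=\operatorname{diag}(\mu)$ and
$$P=e^{TQ}e^{MD^{-1}Q},\qquad B=e^{TQ}e^{MQD^{-1}}.$$
Both matrices have positive entries. The matrix $P$ is the transition matrix of $(X_{t_r})$, and we write $p$ for its stationary law. Since $\pi B=\pi$, there is a unique positive vector $w$ with $Bw=w$ and $\pi w=1$. Define
$$a_n(i)=\mathbb E_i\Big[w(X_{t_n})\max_{r\le n}J_{r,n}\Big],\qquad \gamma=\lim_{n\to\infty}\frac{a_n(i)}n. \tag{3}$$

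**Theorem 2:** Under Assumption 1, the limit γ exists, is positive, and does not depend on $i$. Almost surely,
$$\Delta(\varepsilon)=(1+o(1))\sqrt{2\rho\gamma\varepsilon}\qquad(\varepsilon\downarrow0).$$

A policy has *horizon* $H$ if it follows (2) and chooses $x_r$ from the path of $X$ up to time $t_{r-1}+H$, possibly with independent randomization. It *meets budget* ε if $\limsup_R R^{-1}\sum_{r\le R}x_r\le\varepsilon$ almost surely.

**Theorem 3:** Under Assumption 1, the following hold.

(a) Every policy with horizon $H$ that meets budget ε satisfies, almost surely,
$$\liminf_R t_R/R\ge\rho-Ce^{CH}\varepsilon .$$

(b) For each $\eta>0$ and all small enough ε, Algorithm 1 can be tuned to meet budget ε with horizon at most $C_\eta\log(1/\varepsilon)$ and, almost surely,
$$\limsup_R t_R/R\le\rho-(1-\eta)\sqrt{2\rho\gamma\varepsilon}.$$

*Remark 2:* By (a), a horizon $c\log(1/\varepsilon)$ with small $c$ saves only $o(\sqrt\varepsilon)$. The per-round problem of [1] uses a queue built from the past and the rates within the current round. Its horizon is at most $\rho_{\max}$. Under Assumption 1 it therefore saves $O(\varepsilon)$, even if it is solved exactly and however its weight is tuned.

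### B. Evolution of a Head Start

In the proofs, we choose the unit of time so that $\rho=1$.

Represent the state of training by a *position* $y\in\mathbb R$. For each integer $n$, the interval $[n,n+\frac12)$ is a computation phase, traversed at speed $v(y,i)=1/(2T)$. The interval $[n+\frac12,n+1)$ is an upload phase, traversed at speed $v(y,i)=\mu_i/(2M)$. A *dense trajectory* solves $\dot y_t=v(y_t,X_t)$.

A cut $x$ moves the position forward by $x/2$ during an upload, but not past its end. Only the total cut in a round affects (2), so a cut may be made at any moment of the upload, or in pieces. Unless stated otherwise, it is made at the start.

The next three lemmas are proved in Appendix A.

**Lemma 1:** The dense flow preserves order and commutes with integer shifts. Over a time at most $W$, it changes distances by a factor between $1/\Lambda(W)$ and $\Lambda(W)=Ce^{CW}$.

**Lemma 2:** There is a function $h(y,i)$, increasing and bi-Lipschitz in $y$, such that $h(y+1,i)=h(y,i)+1$ and $h(y_t,X_t)-t$ is a martingale along every dense trajectory. The function $w(y,i)=v(y,i)\,\partial_yh(y,i)$ is continuous in $y$. Moreover, $w(0,\cdot)=w$, and $w(\frac14,\cdot)$ is not constant.

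For dense trajectories $y_t\le y'_t\le y_t+1$, define the *lead*
$$Z_t=h(y'_t,X_t)-h(y_t,X_t).$$
It is a martingale with values in $[0,1]$. Let $f(z)=\sqrt{z(1-z)}$. Since $f$ is concave, $f(Z_t)$ is a supermartingale.

**Lemma 3:** $\mathbb E f(Z_t)\le Ce^{-ct}f(Z_0)$.

Thus a lead keeps its mean, but is driven exponentially fast toward zero or one whole round.

Now start the dense trajectory at position 0. *Shadow* $r$ is the trajectory that makes a single cut $x$, in round $r$. Let $Z^r$ be its lead over the dense trajectory. Just after the cut, $cx\le Z^r\le Cx$.

**Lemma 4:** If $r<r'$ and $\sigma\ge t_{r'}$ is a bounded stopping time, then
$$\mathbb E\min(Z^r_\sigma,Z^{r'}_\sigma)\le C\big(xe^{-c(r'-r)}+x^2\big).$$

*Proof:* Let $u$ be the time of the later cut. After $u$, the minimum is a supermartingale, so the left side is at most $\mathbb E\min(Z_u^r,Cx)$. Treating $z\le\frac12$ and $z>\frac12$ separately gives
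$$\min(z,Cx)\le\sqrt{2Cx}\,f(z)+2Cxz .$$
The two cuts are at least $(r'-r)T$ apart. Apply Lemma 3, optional stopping, and $\mathbb EZ^r_u\le Cx$. □

**Lemma 5:** Fix $n$, start in state $i$, and let $x\downarrow0$.

(a) $\mathbb E_i\max_{r\le n}Z^r_{t_n}=(a_n(i)+o(1))x$.

(b) Let σ be the earliest time at which position $n$ can be reached with total cut at most $x$. At time σ, the lead of position $n$ over the dense trajectory has mean $(a_n(i)+o(1))x$.

Furthermore, $a_n(i)/n$ converges to a limit $\gamma>0$ that does not depend on $i$.

*Proof:* Almost surely $X$ does not jump at any of the $2n$ phase boundaries, because each comes a fixed amount of time, or of uploaded data, after the previous one. On such a path, $t_n$ is affine in $(x_1,\dots,x_n)$ near zero, with slopes $-J_{r,n}$.

By Lemma 2, being δ seconds ahead at the end of round $n$ gives a lead $(w(X_{t_n})+o(1))\delta$. In both (a) and (b), the lead divided by $x$ therefore tends to $w(X_{t_n})\max_rJ_{r,n}$. Lemma 1 bounds this ratio by $C_n$, so dominated convergence applies.

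Next, $B_{ij}=\mathbb E_i[\mu(X_T)/\mu(X_{t_1});X_{t_1}=j]$ and $Bw=w$. Hence $w(X_{t_n})\max_{r\le m}J_{r,n}$ is a martingale in $n\ge m$. Splitting the maximum at round $m$ gives, entrywise,
$$P^ma_n\le a_{m+n}\le a_m+P^ma_n .$$
Thus $pa_n$ is subadditive, $pa_n/n$ has a limit γ, and $a_n\le Cn$. The rows of $P^m$ tend to $p$, so $a_n(i)/n\to\gamma$ for every $i$.

Finally, Bonferroni's inequality applied to level sets shows that nonnegative numbers satisfy
$$\max_bY_b\ge\sum_bY_b-\sum_{b<b'}\min(Y_b,Y_{b'}). \tag{4}$$
Apply (4) to shadows $\ell,2\ell,\dots,k\ell$, use Lemma 4, and let $x\downarrow0$. This gives
$$a_{k\ell}(i)\ge k\Big(c-C\sum_{j\ge1}e^{-c\ell j}\Big).$$
The bracket is positive for large ℓ, so $\gamma>0$. □

### C. Lower Bound on the Delay in Theorem 2

An optimal schedule depends on the future, so Lemma 2 does not apply to it directly. We compare it with an adapted process.

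Fix a window length $W$. Let $F^x(y)$ be the supremum of the positions reachable at time $W$, starting from $y$ at time 0, with total cut at most $x$. This map commutes with integer shifts. It is also nondecreasing in $y$. Indeed, a trajectory that starts ahead can run dense until a cut of the other would overtake it. It then makes a smaller cut to land on the same point, and copies the other afterwards.

**Lemma 6:** For every $\eta>0$ there are $W$ and $x_0>0$ such that, for all $y$, $i$ and $x\le x_0$,
$$\mathbb E_i\,h(F^x(y),X_W)\le h(y,i)+W+(\gamma+\eta)Wx .$$

*Proof:* Choose $n$ so that $A=1+\max_ia_n(i)$ satisfies $A/n\le\gamma+\eta/2$. Put $b_0=y$, $b_1=\lfloor y\rfloor+1$, and $b_{k+1}=b_k+n$ for $k\ge1$.

Let $\sigma_0=0$. Let $\sigma_{k+1}$ be the earliest time at which $b_{k+1}$ can be reached from $b_k$ at time $\sigma_k$ with total cut at most $x$. These are stopping times. Let $\tilde y$ run dense from $b_k$ on $[\sigma_k,\sigma_{k+1})$ and jump to $b_{k+1}$ at time $\sigma_{k+1}$. Let $k^*$ be the last index with $\sigma_{k^*}\le W$.

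By induction, no trajectory with total cut at most $x$ reaches $b_k$ before $\sigma_k$. Since $W-\sigma_{k^*}\le n\rho_{\max}$, Lemma 1 gives $F^x(y)\le\tilde y_W+C_nx$.

Between jumps, $h(\tilde y_t,X_t)-t$ is a martingale. The first jump adds at most $Cx$. By Lemma 5(b), for small $x$, the jump at $\sigma_{k+1}$ with $k\ge1$ adds at most $Ax$ in expectation, given the past at $\sigma_k$. All jumps are nonnegative. Therefore
$$\mathbb E_i\,h(\tilde y_W,X_W)\le h(y,i)+W+Cx+Ax\,\mathbb Ek^*. \tag{5}$$
We have $k^*\le1+W/T$ and $|h(y,i)-y|\le C$. For small $x$, (5) thus gives $\mathbb E(\tilde y_W-y)\le W+C$. Since $k^*\le1+(\tilde y_W-y)/n$, we get $\mathbb Ek^*\le W/n+C$.

Substituting this into (5) shows that
$$\mathbb E_i\,h(F^x(y),X_W)\le h(y,i)+W+x\,(AW/n+C_n).$$
Choose $W\ge2C_n/\eta$, and then choose $x_0$ small. □

Divide time into windows of length $W$, and let $F_j^\delta$ be the map of window $j$. Set $y_0^\delta=0$ and $y_j^\delta=F_j^\delta(y_{j-1}^\delta)$. Lemma 6 and the strong law for bounded martingale differences give, almost surely,
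$$\limsup_k\frac{y_k^\delta}{kW}\le1+(\gamma+\eta)\delta. \tag{6}$$
By monotonicity in δ, this holds for all $\delta<x_0$ simultaneously.

Take any schedule satisfying (1), and continue it with dense rounds. Let $\chi_j$ be its total cut in window $j$, and put $\Lambda=\Lambda(W)$. We claim that its position after $k$ windows is at most
$$y_k^\delta+\sum_{j\le k:\ \chi_j>\delta}\lceil\Lambda\chi_j\rceil .$$
A window with $\chi_j\le\delta$ is dominated by $F_j^\delta$. Any other window ends at most $\Lambda\chi_j$ beyond the dense flow. The claim follows by induction, because $F_j^\delta$ is monotone and commutes with integer shifts.

With $k=\lfloor t_R/W\rfloor+1$, we obtain
$$R\le y_k^\delta+\#\{j:\chi_j>\delta\}+\Lambda\varepsilon R.$$
Average over $\delta\in[0,\lambda]$, where $\lambda<x_0$. By (6) and the reverse Fatou lemma,
$$1\le\Big(\liminf_R\frac{t_R^*(\varepsilon)}R\Big)\Big(1+\frac{(\gamma+\eta)\lambda}2\Big)+\frac\varepsilon\lambda+\Lambda\varepsilon .$$
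Taking $\lambda=\sqrt{2\varepsilon/(\gamma+\eta)}$ gives $\Delta(\varepsilon)\le\sqrt{2(\gamma+\eta)\varepsilon}+\Lambda\varepsilon$ for small ε. Since η is arbitrary, this proves the upper bound on Δ in Theorem 2. □

### D. Proof of Theorem 3(a)

We may assume $H\ge T$. By induction, $d_r=t_{r-1}+H$ is a stopping time at which $x_r$ is known.

For $t\in[d_r,d_{r+1})$, let $\hat y_t$ be the position of the trajectory that makes the cuts $x_1,\dots,x_r$ and no others. Before $d_1$, let it be the dense position. The process $\hat y$ is adapted. It follows the dense flow except at the times $d_r$, where Lemma 1 bounds its jump by $\Lambda(H)x_r$.

Just before time $t_R+H$, we have $\hat y\ge R$. Since $d_{r+1}-d_r\le\rho_{\max}$, Lemma 2 and the martingale strong law give
$$R\le t_R+C\Lambda(H)\sum_{r\le R}x_r+o(R)\quad\text{almost surely.}$$
Dividing by $R$ proves the claim. □

## VI. Proposed Algorithm

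### A. Procedure

The algorithm looks for the cheapest single cut that will grow into almost a whole round. It makes that cut only if its size is at most a threshold λ.

**Algorithm 1: One frame of forward–backward sparsification.**

*Parameters:* integers $N,m$, tolerance η, and threshold $\lambda\le1-\alpha_{\min}$.

1. Using the forecast, simulate the dense trajectory $y$ for $N+m$ rounds. Let σ be the finishing time.
2. Run the dense flow backward from $z_\sigma=y_\sigma+1-\eta$.
3. For each $r\le N$, let $\xi_r$ be the value of $2(z-y)$ at the start of upload $r$ of $y$. Put $\xi=\min_r\xi_r$.
4. Execute $N+m+1$ rounds. If $\xi\le\lambda$, cut one minimizing round by ξ. Keep all other rounds dense.

The two passes take time linear in the number of rounds and state changes in the frame.

### B. Performance Analysis

We now prove Theorem 3(b) and complete Theorem 2. Fix a small $\eta>0$. Choose $n\ge1/\eta$ such that $|a_n(i)/n-\gamma|\le\eta$ for all $i$. Let $m=\lceil C_1\log(1/\lambda)\rceil$ for a large constant $C_1$. Let $N$ be the least multiple of $n$ with $N\ge(m+1)/\eta$. Then $N\lambda\to0$ as $\lambda\to0$.

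**Lemma 7:** For all small enough λ, every initial state and every $x\in(0,\lambda]$,
$$|\Pr(\xi\le x)-\gamma Nx|\le C\eta N\lambda .$$

*Proof:* Let $G=\max_{r\le N}Z^r_\sigma$, where the shadows have cut $x$. Split the first $N$ rounds into blocks of $n$, and let $Y_b$ be the maximum over block $b$.

The shadows of a block keep their order after the block ends, so their largest lead is then a martingale. By Lemma 5(a), $|\mathbb EY_b-\gamma nx|\le2\eta nx$ for small λ.

At most $jN/n$ pairs of rounds at distance $j$ lie in different blocks. Lemma 4 therefore gives
$$\sum_{b<b'}\mathbb E\min(Y_b,Y_{b'})\le C\big(Nx/n+N^2x^2\big)\le C\eta Nx .$$
Together with (4) and $G\le\sum_bY_b$, this yields
$$|\mathbb EG-\gamma Nx|\le C\eta Nx. \tag{7}$$

By order preservation, $\xi\le x$ holds exactly when some shadow is at least $1-\eta$ ahead in position at time σ. Since $h$ is bi-Lipschitz and $h(y+1,i)=h(y,i)+1$, we have $G\ge1-C\eta$ on this event and $G\le1-c\eta$ off it.

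If $z\le1-c\eta$, then $z\le f(z)/\sqrt{c\eta}$. Every shadow has run for at least $mT$ seconds by time σ. Lemma 3 thus gives
$$\mathbb E[G;\xi>x]\le CNe^{-cm}\sqrt{\lambda/\eta}\le\eta N\lambda$$
for large $C_1$ and small λ. Consequently,
$$\mathbb EG-\eta N\lambda\le\Pr(\xi\le x)\le\mathbb EG/(1-C\eta),$$
and (7) finishes the proof. □

By Lemma 7, the expected cut in a frame is
$$\int_0^\lambda\big[\Pr(\xi\le\lambda)-\Pr(\xi\le x)\big]dx\le(\gamma+C_2\eta)\frac{N\lambda^2}2, \tag{8}$$
where $C_2$ depends only on the model.

To bound the duration of a frame, consider the trajectory that runs dense until σ and, if $\xi\le\lambda$, then jumps to $z_\sigma$. It is adapted, and it finishes the frame at the same time as the algorithm. Its jump raises $h$ in expectation by at least
$$(1-C\eta)\Pr(\xi\le\lambda)\ge(\gamma-C\eta)N\lambda .$$
By Lemma 2, the quantity
$$\text{duration}-h(0,X_{\rm end})+h(0,X_{\rm start})$$
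has mean at most $N+m+1-(\gamma-C\eta)N\lambda$, given the past at the start of the frame.

The $h$ terms telescope over frames, and $N+m+1\le(1+\eta)N$. The martingale strong law and (8) give, almost surely,
$$\limsup_R\frac{t_R}R\le1-\frac{(\gamma-C\eta)\lambda}{1+\eta},\qquad \limsup_R\frac1R\sum_{r\le R}x_r\le(\gamma+C_2\eta)\frac{\lambda^2}2 .$$

Set $\lambda=\sqrt{2\varepsilon/(\gamma+2C_2\eta)}$. The saving is then at least $(1-C\eta)\sqrt{2\gamma\varepsilon}$. The horizon is at most $(N+m)\rho_{\max}\le C_\eta\log(1/\varepsilon)$. Rescaling η proves Theorem 3(b).

The long-run average cut is strictly below ε, so (1) holds for all large $R$. This gives the lower bound on Δ in Theorem 2, first for rational ε and then for all ε by monotonicity. □

## VII. A Two-Zone Example

Consider two states with rates $\mu_1<\mu_2$, which are left at rates $q_1$ and $q_2$. Put
$$\bar\mu=\pi_1\mu_1+\pi_2\mu_2,\qquad e_c=e^{-(q_1+q_2)T},\qquad e_u=e^{-M(q_1/\mu_1+q_2/\mu_2)},\qquad \beta=\frac{1-e_u}{1-e_ce_u}.$$

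**Proposition 1:** In this model,
$$\gamma=M\beta(1-e_c)\,\frac{\pi_1\pi_2(\mu_2-\mu_1)^2}{\bar\mu\,\mu_2}\Big(\frac{1-\beta}{\mu_1}+\frac\beta{\bar\mu}\Big). \tag{9}$$
The ratio $\gamma/s$ can be arbitrarily close to 1. Hence the factor $\sqrt2$ in Theorem 1 cannot be reduced.

*Proof:* Let $\kappa=\mu_2/\mu_1$. The upload kernel $e^{MD^{-1}Q}$ has stationary law $\hat\pi_i=\pi_i\mu_i/\bar\mu$. Solving $pP=p$ and $Bw=w$ gives
$$p_2-\pi_2=\beta(\hat\pi_2-\pi_2),\qquad \tilde w:=e^{MQD^{-1}}w=(1-\beta)\mathbf 1+\beta\mu/\bar\mu .$$

Write $\mu(X_{t_n})\max_rJ_{r,n}=M\kappa^{k_n}$. A computation phase that begins in state 1 and ends in state 2 raises the level $k$ by one. The reverse change lowers it by one, except at $k=0$. Uploads leave the level unchanged.

The chain $(k_n,X_{t_n})$ is irreducible and aperiodic. Its stationary law is
$$\omega(k,1)=(1-\kappa^{-1})\kappa^{-k}p_1,\qquad \omega(k+1,2)=\frac{\pi_2}{\pi_1}\omega(k,1),\qquad \omega(0,2)=\frac{p_2-\pi_2}{\pi_1}.$$
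Indeed, computation exchanges equal mass between $(k,1)$ and $(k+1,2)$. Each level $k\ge1$ is proportional to $\hat\pi$, so uploads preserve it. Level 0 is then restored because the state marginal is $p$.

The difference $a_n-a_{n-1}$ comes only from the blocked downward step at $(0,2)$. It therefore converges to
$$\omega(0,2)\cdot\pi_1(1-e_c)\cdot M(1-\kappa^{-1})\cdot\tilde w_1/\mu_1,$$
which equals (9).

To find $s$, apply a constant cut $x$, and let $p_x$ be the stationary law at the ends of rounds. Then $p_x\to p$. Lemma 2 and Lemma 5(b) with $n=1$ give $\rho=\rho(x)+(p_xa_1+o(1))x$. Hence $s=M\sum_ip_iw_i/\mu_i$.

Let $q_1,q_2\to\infty$ with π fixed. Then $p\to\hat\pi$, $w\to\mathbf 1$ and $s\to M/\bar\mu$, so
$$\frac\gamma s\to\frac{\pi_1\pi_2(\mu_2-\mu_1)^2}{\bar\mu\,\mu_2}.$$
This tends to 1 if we let $\mu_1/\mu_2\to0$ and then $\pi_1\to1$. □

*Remark 3:* Take $\pi_1=\pi_2$, $\mu_2=4\mu_1$ and $T=M/\bar\mu$. In the limit of fast switching, the leading term of the relative saving is $\sqrt{0.225\,\varepsilon}$ for optimal pruning and $\varepsilon/2$ for uniform pruning.

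## VIII. Conclusion

For almost every model size, a small sparsification budget ε can reduce a finite long-run delay per round by at most order $\sqrt\varepsilon$. For a Markov platoon that stays in coverage, we found the exact leading constant. In that model a logarithmic forecast nearly attains it, while per-round optimization obtains a vanishing fraction. Our results are asymptotic in ε, and the algorithm assumes an exact forecast. The effect of forecast errors remains open, as do the exact constant and the required horizon when vehicles enter and leave.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1:* All speeds lie in some interval $[v_-,v_+]$ with $v_->0$. Each phase boundary is therefore crossed once, and trajectories are unique both forward and backward in time. This gives order preservation. Periodicity of $v$ gives the shift property.

The gap between two nearby trajectories is constant while they are in the same phase. It changes by a factor in $[v_-/v_+,v_+/v_-]$ while they cross a boundary. They meet at most $C(1+W)$ boundaries. Subdividing an interval extends the bound to arbitrary gaps. □

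*Proof of Lemma 2:* Let $V(y)=\operatorname{diag}(v(y,\cdot))$, and consider the linear equation
$$V\partial_yh+Qh=\mathbf 1 .$$
By Dynkin's formula, any continuous solution makes $h(y_t,X_t)-t$ a martingale. In particular, the solution on $[0,1]$ with terminal value $h(1)$ satisfies $h(0)=Ph(1)-\tau$, where $\tau_i=\mathbb E_it_1$.

The ergodic theorem gives $p\tau=\rho=1$. We can therefore solve $(I-P)h(1)=\mathbf 1-\tau$. With this choice $h(1)=h(0)+\mathbf 1$, and we extend $h$ to $\mathbb R$ by the same relation.

The vector $w(y)=\mathbf 1-Qh(y)$ is continuous and periodic. It satisfies $\pi w(y)=1$ and $\partial_yw=-QV^{-1}w$. Hence
$$w(0)=e^{TQ}w(\tfrac12),\qquad w(\tfrac12)=e^{MQD^{-1}}w(0).$$
Thus $w(0)=Bw(0)$, and the Perron–Frobenius theorem gives $w(0)=w>0$. Backward propagation preserves positivity, so $w(y)>0$ for all $y$. It follows that $h$ is increasing and bi-Lipschitz.

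If $w(\frac14)$ were constant, then $w(0)=w(\frac12)=\mathbf 1$. The positive matrix $e^{MQD^{-1}}$ would then fix $\mathbf 1$. It also fixes μ, so μ would be constant, contrary to Assumption 1. □

*Proof of Lemma 3:* Put $t_*=2\rho_{\max}$. By the Markov property, it suffices to find $\theta<1$ such that $\mathbb Ef(Z_{t_*})\le\theta f(Z_0)$ for all initial conditions.

Let $g=y'_0-y_0$. The cases $g=0$ and $g=1$ are trivial. Replacing $(y,y')$ by $(y',y+1)$ changes $Z$ to $1-Z$, so we may assume $0<g\le\frac12$. Let $\zeta=\min(Z_0,1-Z_0)$. Then $\zeta\le Cg$.

*1) Small gaps:* Suppose $g\le g_0$, where $g_0$ is a small constant. Let $\sigma\le\rho_{\max}$ be the first time at which $y$ is an integer. By Lemma 1, the gap $g'$ at that time satisfies $cg\le g'\le Cg<\frac14$. Both trajectories compute for the next $T/2$ seconds, so
$$Z_{\sigma+T/2}=2T\int_{1/4}^{1/4+g'}w(u,X_{\sigma+T/2})\,du .$$
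By Lemma 2, two of the states give values that differ by at least $cg$. Given the past at σ, each state has probability at least $c$. Hence $|Z_{\sigma+T/2}-Z_0|\ge c\zeta$ with probability at least $c$.

Since $f''=-1/(4f^3)$, we have $|f''|\ge\frac14(2\zeta)^{-3/2}$ within distance ζ of $Z_0$. On the event just described, $f(Z_{\sigma+T/2})$ therefore lies at least $c\sqrt\zeta\ge cf(Z_0)$ below the tangent to $f$ at $Z_0$. It never lies above that tangent, and the tangent has mean $f(Z_0)$. Thus
$$\mathbb Ef(Z_{t_*})\le\mathbb Ef(Z_{\sigma+T/2})\le(1-c)f(Z_0).$$

*2) Other gaps:* For each initial state $i$, the ratio $\mathbb E_if(Z_{t_*})/f(Z_0)$ is continuous on the compact set $y_0\in[0,1]$, $g\in[g_0,\frac12]$. It suffices to show that it never equals 1. By strict concavity, equality would force $Z_{t_*}=Z_0$ almost surely. The martingale property would then give $Z_t=Z_0$ almost surely for every $t\le t_*$.

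Consider the path on which $X$ stays at $i$. At some time in $(0,\rho_{\max}]$, the trajectory $y$ starts an upload. If the gap is then at most $\frac12$, only $y'$ is uploading just before. Otherwise, only $y$ is uploading just after. In either case there is a time $u<t_*$ at which the trajectories are in the interiors of opposite phases. For small $a>0$, they remain there on $[u,u+a]$ whatever $X$ does in that interval.

Condition on the event that $X=i$ on $[0,u]$ and $X_{u+a}=i$, which has positive probability. The position of the computing trajectory at time $u+a$ is then fixed. The position of the uploading trajectory is not almost surely constant, because $X$ can stay at $i$ or spend nearly all of $[u,u+a]$ at a different rate. Since $h(\cdot,i)$ is strictly increasing, $Z_{u+a}$ is not almost surely constant. This is a contradiction. □

## Appendix B: Proof of Corollary 1

The number of vehicles in coverage is an $M/G/\infty$ queue with finite mean service time. Its busy periods are i.i.d. with finite mean, and no round spans two of them. By the renewal–reward theorem, $R_x(t)/t$ converges almost surely to a constant. The limit is positive, because a sufficiently slow group of $K_0$ vehicles can complete a dense round. Theorem 1 now gives the upper bound on Δ.

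For the lower bound, consider busy periods that consist of exactly $K_0$ vehicles, all in coverage during some common time interval. Describe such a period by the vector $z$ of its $K_0-1$ entry offsets and $K_0$ sojourn times. This vector has a continuous positive density on an open cone. The vector $\theta z$ describes the same motion slowed by a factor θ.

Let $\theta^*(z)$ be the infimum of the values of θ for which $\theta z$ admits a dense round. Fix a compact set of unit vectors in the cone with nonempty relative interior. On this set, $\theta^*$ is bounded above, because a long enough common interval suffices. It is bounded away from zero, because a round takes at least $T$ seconds.

Take a dense round and compress time by a factor $q<1$. Each upload interval now carries $qM$ bits. Restoring the computation time from $qT$ to $T$ removes at most $\mu_{\max}(1-q)T$ more bits, where $\mu_{\max}$ is the largest rate. For $q$ near 1, the compressed motion therefore admits a round with cut at most $C(1-q)$.

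Consequently, if $u$ is small and $(1-u)\theta^*<\theta<\theta^*$, then $\theta z$ admits no dense round, but admits a round with cut at most $Cu$. Integration in polar coordinates shows that such busy periods occur at rate at least $cu$.

Thin these periods to rate exactly $cu$, and add one round from each to a schedule that has the largest number of dense rounds in every busy period. The rate of rounds rises from $1/\rho$ to $1/\rho+cu$, and the average cut is $O(u^2)$. Taking $u$ to be a small multiple of $\sqrt\varepsilon$ gives $\Delta(\varepsilon)\ge c\sqrt\varepsilon$. □

## References

[1] H. Tu, W. Wu, L. Chen, L. Li, X. Chen, and X. Shen, "FL in motion: Accelerating FL via mobility-aware vehicle selection and sparse training," *IEEE Trans. Mobile Comput.*, 2026, doi: 10.1109/TMC.2026.3654937.

[2] J. Xu and H. Wang, "Client selection and bandwidth allocation in wireless federated learning networks: A long-term perspective," *IEEE Trans. Wireless Commun.*, vol. 20, pp. 1188–1200, 2021.

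[3] B. Xie et al., "MOB-FL: Mobility-aware federated learning for intelligent connected vehicles," in *Proc. IEEE ICC*, 2023, pp. 3951–3957.

[4] J. Yan, T. Chen, Y. Sun, S. Zhou, and Z. Niu, "FedPGT: Progressive gradient transmission for vehicular federated learning over time-varying channels," 2026, arXiv:2609.18089.

[5] P. Hegde, G. de Veciana, and A. Mokhtari, "Network adaptive federated learning: Congestion and lossy compression," 2023, arXiv:2301.04430.

[6] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," *Ann. Appl. Probab.*, vol. 24, no. 5, pp. 2091–2142, 2014.

[7] D. Malicet, "Random walks on Homeo(S¹)," *Commun. Math. Phys.*, vol. 356, 2017.

[8] B. Deroin, V. Kleptsyn, A. Navas, and K. Parwani, "Symmetric random walks on Homeo⁺(ℝ)," *Ann. Probab.*, vol. 41, 2013.

[9] A. Gorodetski and V. Kleptsyn, "Parametric Furstenberg theorem on random products of SL(2,ℝ) matrices," 2018, arXiv:1809.00416.

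[10] T. Shinbrot, E. Ott, C. Grebogi, and J. A. Yorke, "Using chaos to direct trajectories to targets," *Phys. Rev. Lett.*, vol. 65, 1990.

[11] M. Shamis, "On the continuity of the integrated density of states in the disorder," *Int. Math. Res. Not.*, 2021.

[12] J. Pickands III, "Upcrossing probabilities for stationary Gaussian processes," *Trans. Amer. Math. Soc.*, vol. 145, 1969.
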